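\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Sharp Stationarity Errors of Adaptive Learning Rate Optimization Algorithms for Every Momentum Parameter and Every Modulus of Continuity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper determines how accurately projected algorithms of Adam and AMSGrad type with constant learning rates approximate stationary points of nonconvex stochastic optimization problems. The objective function need only be continuously differentiable. Let $\omega$ be a modulus of continuity of its gradient, $a$ a bound on the learning rates, $\beta$ the momentum parameter, and $\sigma^2$ the noise variance. We show that the long-run stationarity error is $\mathcal{O}(\omega(\rho))$, provided that $\rho$ does not exceed the diameter of the feasible set. Here $\rho$ is the largest of three lengths: the solution of $t\omega(t)=a\sigma^2$, the length $a\sigma/\sqrt{1-\beta}$, and $\sup\{t: t\le 2a\omega(t)\}/(1-\beta)$. Examples in dimension at most three attain this bound, up to absolute constant factors in the error and in $a$. As a consequence, the worst-case error vanishes with $a$ for every modulus if and only if $a=\mathcal{O}(1-\beta)$.

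\section{Introduction}
Deep neural networks are commonly trained with adaptive learning rate optimization algorithms, notably Adam \cite{adam} and AMSGrad \cite{reddi}. Their original analyses concern convex losses and diminishing learning rates. In practice, the losses are nonconvex, and both the step parameter $\alpha$ and the momentum parameter $\beta$ are often held constant.

Iiduka \cite{iiduka} studied this situation for a general projected algorithm that contains AMSGrad and a modification of Adam. His main theorem \cite[Theorem 3.1]{iiduka} concerns a continuously differentiable function $f$ on a compact convex set $X$. It states that, for each $x\in X$,
\begin{equation}\label{old}
\liminf_{n\to\infty}\E[\ip{x_n-x}{\nabla f(x_n)}]\le \frac{C_1\alpha+C_2\beta}{1-\beta}.
\end{equation}
A merit of this result is that $\nabla f$ need not be Lipschitz continuous.

Three issues remain. First, \eqref{old} is informative only for small $\beta$, whereas $\beta\ge0.9$ is usual. Second, $x$ is fixed outside the expectation, so \eqref{old} does not by itself certify stationarity. For instance, if $f(x)=-x^2/2$ on $[-1,1]$ and $x_n$ is uniform on the nonstationary points $\pm1/2$, then the left-hand side equals $-1/4$ for every $x$. Third, an upper bound cannot tell us which learning rates are inappropriate. Later analyses of constrained momentum methods \cite{amc,gao,grw,mai} address the first two issues for weakly convex functions or Lipschitz gradients. To our knowledge, the worst-case error as a function of $(\alpha,\beta)$ has not been determined, even for Lipschitz gradients.

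The first contribution of this paper is an upper bound under the assumptions of \cite{iiduka}, valid for all $\beta\in[0,1)$ (Theorem \ref{thm:up}). It sharpens \eqref{old}, and it also controls a measure that vanishes exactly at stationary points. It holds after an explicit number of iterations and yields a result for diminishing learning rates (Theorem \ref{thm:dim}).

The second contribution is a matching lower bound for both measures (Theorem \ref{thm:low}). The new obstruction is that stored momentum can hold the iterates on the boundary of $X$ forever, although an inward descent direction exists at a fixed proportion of the iterations.

The third contribution is a necessary and sufficient condition for constant learning rates to be appropriate (Proposition \ref{prop:iff}), together with the exact error exponents for Lipschitz and H\"older gradients.

Section \ref{sec:2} states the problem. Section \ref{sec:3} gives the algorithm and the results and compares them with earlier work. Section \ref{sec:4} treats examples, Section \ref{sec:5} concludes, and Section \ref{sec:6} contains the proofs.

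\section{Stationary Point Problem and Measures of Stationarity}\label{sec:2}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For a positive-definite matrix $H$, we put $\|x\|_H^2:=\ip{x}{Hx}$, and $P_{X,H}$ is the projection onto $X$ in this norm. The setting is that of \cite{iiduka}.

\medskip\noindent{\bf Problem:} Suppose that
\begin{enumerate}
\item[(A1)] $X\subset\R^d$ is nonempty, closed, and convex;
\item[(A2)] $f(x)=\E[F(x,\xi)]$ is continuously differentiable.
\end{enumerate}
Find a point of $X^\star:=\{x^\star\in X:\ip{x-x^\star}{\nabla f(x^\star)}\ge0\ (x\in X)\}$.

\medskip The available information is as follows.
\begin{enumerate}
\item[(C1)] Independent copies $\xi_0,\xi_1,\ldots$ of $\xi$ can be drawn.
\item[(C2)] An oracle returns $\mathsf G(x,\xi)$ with $\E[\mathsf G(x,\xi)]=\nabla f(x)$.
\item[(C3)] $\E[\|\mathsf G(x,\xi)\|^2]\le M^2$ for all $x\in X$.
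\end{enumerate}
Let $\sigma\ge0$ satisfy $\E[\|\mathsf G(x,\xi)-\nabla f(x)\|^2]\le\sigma^2$ on $X$. One may always take $\sigma=M$.

A {\em modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. The ratio $\omega(t)/t$ is then nonincreasing, so
\begin{equation}\label{conc}
\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)(1+t/s)\qquad(s>0,\ t\ge0).
\end{equation}
We fix a modulus such that
\begin{equation}\label{mod}
\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad(x,y\in X).
\end{equation}
This is not an additional assumption, since $X$ will be compact and every continuous map on a compact convex set has such a modulus.

We use two measures of stationarity. The first is the one in \eqref{old},
\[
V_n(x):=\E[\ip{x_n-x}{\nabla f(x_n)}].
\]
The second is the criticality measure of \cite[Chapter 12]{cgt}, normalized by its radius $r>0$:
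\[
\chi_r(x):=\frac1r\max\{\ip{\nabla f(x)}{x-y}: y\in X,\ \|y-x\|\le r\}.
\]
It is nonnegative and nonincreasing in $r$, and it vanishes exactly on $X^\star$. It equals $\|\nabla f(x)\|$ if $X$ contains the ball of radius $r$ around $x$. If $R\ge\operatorname{diam}X$, then $R\chi_R(x_n)=\max_{x\in X}\ip{x_n-x}{\nabla f(x_n)}$. Hence, a bound on $\E[\chi_R(x_n)]$ has the maximum over $x$ inside the expectation.

\section{Algorithm and Convergence Analysis}\label{sec:3}
\begin{algorithm}
\caption{Adaptive learning rate optimization algorithm \cite{iiduka}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\alpha_n>0$, $\beta,\gamma\in[0,1)$, $x_0\in X$, $m_{-1}\in\R^d$
\FOR{$n=0,1,\ldots$}
\STATE $m_n:=\beta m_{n-1}+(1-\beta)\mathsf G(x_n,\xi_n)$
\STATE Choose $\mathsf H_n=\mathsf{diag}(h_{n,i})\succ O$ as a function of $\xi_0,\ldots,\xi_n$
\STATE $x_{n+1}:=P_{X,\mathsf H_n}\big(x_n-\alpha_n(1-\gamma^{n+1})^{-1}\mathsf H_n^{-1}m_n\big)$
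\ENDFOR
\end{algorithmic}
\end{algorithm}

AMSGrad is the case of Algorithm \ref{algo} in which $\gamma=0$ and $h_{n,i}^2$ is the running maximum of an exponential average of squared gradient entries. We retain the following conditions from \cite{iiduka}.

\medskip\noindent{\bf Assumption:}
\begin{enumerate}
\item[(A3)] $h_{n+1,i}\ge h_{n,i}$ almost surely for all $n$ and $i$;
\item[(A4)] $\sup_n\E[h_{n,i}]\le B_i<\infty$ for all $i$;
\item[(A5)] $\operatorname{diam}X\le R$ for some $R\in(0,\infty)$.
\end{enumerate}
As in \cite{iiduka}, $\tilde B$ is a constant with $h_{n,i}^{-1/2}\le\tilde B$ for all $n$ and $i$, and $\tilde M:=\max\{\|m_{-1}\|,M\}$. Throughout,
\[
\theta:=1-\beta,
\]
and $c,C$ denote positive absolute constants whose values may change.

\subsection{Constant sub-learning rate rule}
Let $\alpha_n:=\alpha$ and put
\[
a:=\frac{\alpha\tilde B^2}{1-\gamma},\quad
\kappa:=\frac{\tilde B^2\sup_n\E[\|\mathsf H_n\|]}{1-\gamma},\quad
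Q:=\frac1\alpha\sum_{i=1}^dB_i,\quad
\Gamma:=\tilde MR+a^2\tilde M^2Q.
\]
The number $a$ bounds every coordinatewise learning rate. The number $\kappa\in[1,\infty)$ measures their spread. Define
\[
\ell(a):=\sup\{t\ge0:t\le2a\omega(t)\}.
\]
When it is finite, $\ell(a)=2a\omega(\ell(a))$. Finally, let $\rho(a):=\max\{\rho_1,\rho_2,\rho_3\}$, where
\begin{equation}\label{rho}
\rho_1\omega(\rho_1)=a\sigma^2,\qquad
\rho_2:=\frac{a\sigma}{\sqrt{1-\beta}},\qquad
\rho_3:=\frac{\ell(a)}{1-\beta}.
\end{equation}

\begin{thm}\label{thm:up}
Under (A1)--(A5) and (C1)--(C3), Algorithm \ref{algo} with $\alpha_n:=\alpha$ and any $\beta\in[0,1)$ has the following properties.
\begin{enumerate}
\item[(i)] For all $x\in X$ and $N\ge1$,
\[
\frac1N\sum_{n=0}^{N-1}V_n(x)\le4a\sigma^2+\frac{\ell(a)^2}{a\theta}+\frac{R^2Q+6\Gamma\theta^{-2}}{N}.
\]
\item[(ii)] If $r>0$, $\rho(a)\le r\le R$, and
\begin{equation}\label{N0}
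N\ge\max\left\{\frac{\tilde MR}{a\omega(r)^2},\ \frac{\tilde M^2}{\theta\omega(r)^2},\ \frac{R^2Q+\Gamma\theta^{-3}}{r\omega(r)}\right\},
\end{equation}
then $\frac1N\sum_{n=0}^{N-1}\E[\chi_r(x_n)]\le C\sqrt\kappa\,\omega(r)$. In particular, if $\rho(a)\le R$, then
\[
\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\E[\chi_R(x_n)]\le C\sqrt\kappa\,\omega(\rho(a)).
\]
\end{enumerate}
\end{thm}

If $f$ is convex, then (i) also bounds $\E[f(\frac1N\sum_{n<N}x_n)]-\min_Xf$, by Jensen's inequality.

For the lower bound, an {\em instance} consists of a problem, an oracle, and deterministic initial values $x_0,m_{-1}$. It must satisfy (A1), (A2), (A5), (C1)--(C3), \eqref{mod}, and the variance bound for the given $(\omega,R,\sigma)$.

\begin{thm}\label{thm:low}
There are absolute constants $c,c_0\in(0,1)$ with the following property. Let $\omega$ be any modulus, and let $R>0$, $\sigma\ge0$, $\beta\in[0,1)$, and $0<a\le R/\omega(R)$. Consider Algorithm \ref{algo} with $\alpha_n:=\alpha$, $\gamma:=0$, and $\mathsf H_n:=(\alpha/a)I$, for which $\kappa=1$.
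\begin{enumerate}
\item[(i)] For some instance and some $x\in X$,
\[
\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}V_n(x)\ge c\min\left\{a\sigma^2+\frac{\ell(c_0a)^2}{a\theta},\ \frac{\theta R^2}{a}\right\}.
\]
\item[(ii)] For some instance,
\[
\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\E[\chi_R(x_n)]\ge c\,\omega(\min\{\rho(c_0a),R\}).
\]
\end{enumerate}
The instances have $d\le3$ and an oracle $\mathsf G=\nabla_xF$ that is bounded on $X$.
\end{thm}

If $\rho(a)\le R$, then the first entry of the minimum in (i) is at most twice the second. In this range, both limiting bounds of Theorem \ref{thm:up} are therefore sharp for bounded $\kappa$, up to constant factors in the error and in $a$. If $\rho(c_0a)\ge R$, then the error can stay at the level $\omega(R)$.

Fix $R$, $\sigma$, and $\kappa_0\ge1$. Let $W_\omega(a,\beta)$ be the supremum of $\limsup_N\frac1N\sum_{n<N}\E[\chi_R(x_n)]$ over all instances and all runs satisfying (A3) and (A4) with the given $a,\beta$ and with $\kappa\le\kappa_0$.

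\begin{prop}\label{prop:iff}
Let $a_k\to0$ and $\beta_k\in[0,1)$. Then $W_\omega(a_k,\beta_k)\to0$ for every modulus $\omega$ if and only if $\sup_ka_k/(1-\beta_k)<\infty$.
\end{prop}

Thus, the requirement $\beta\to0$ suggested by \eqref{old} should be replaced by $a=\mathcal O(1-\beta)$.

\subsection{Diminishing sub-learning rate rule}
\begin{thm}\label{thm:dim}
Assume (A1)--(A5) and (C1)--(C3). Let $\alpha_n:=\alpha(n+1)^{-\eta}$ with $\eta\in(0,1)$, and fix $\beta\in[0,1)$. Define $r_N$ by $r_N\omega(r_N)=N^{-\min\{\eta,1-\eta\}}$. Then
\[
\frac1N\sum_{n=N}^{2N-1}\E[\chi_R(x_n)]=\mathcal O(\omega(r_N))\to0.
\]
\end{thm}
For a Lipschitz gradient and $\eta=1/2$, the rate is $\mathcal O(N^{-1/4})$. In contrast to \cite[Theorem 3.2]{iiduka}, the momentum parameter does not have to diminish.

\subsection{Comparison with the existing results}
In \eqref{old}, $C_1=\tilde B^2\tilde M^2/(2(1-\gamma)^2)$. We may always choose $\sigma\le M$ and $\omega\le2M$, which gives $\ell(a)\le4aM$. The limit of the bound in Theorem \ref{thm:up}(i) is then at most $40C_1\alpha/(1-\beta)$, with no term $C_2\beta$. The removal of that term rests on the summation by parts of Alacaoglu, Malitsky, Mertikopoulos, and Cevher \cite{ammc}. What is new in (i) is the sharp dependence on $\sigma$, $\omega$, and $\beta$.

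The closest result to Theorem \ref{thm:up}(ii) is due to Alacaoglu, Malitsky, and Cevher \cite{amc}, who build on Davis and Drusvyatskiy \cite{dd}. They prove the rate $\tilde{\mathcal O}(N^{-1/4})$ for the Moreau envelope gradient along projected AMSGrad. They assume weak convexity and almost surely bounded stochastic gradients, and their leading constant diverges as $\beta\to1$. Their setting allows nonsmooth functions and unbounded sets, which ours does not. On the other hand, a continuously differentiable function need not be weakly convex.

For nonadaptive momentum methods, Ghadimi, Ruszczy\'nski, and Wang \cite{grw}, Mai and Johansson \cite{mai}, and Gao, Rodomanov, and Stich \cite{gao} obtain $\mathcal O(N^{-1/4})$ with $1-\beta$ of the order of the step size. They assume a Lipschitz gradient or weak convexity. Fatkhullin, H\"ubler, and Lan \cite{fhl} treat H\"older smoothness for the stochastic gradient method without momentum. Theorems \ref{thm:up} and \ref{thm:low} cover every modulus and every $\beta$, and they bound the error from both sides.

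Some of our tools have precedents. Lemma \ref{lem:energy} is a variable-metric version of the energy estimates in \cite{gao,mai}. Time windows are used for momentum methods in \cite{qiu}, and regret bounds on blocks are converted into nonconvex guarantees in \cite{cmo}. The roots-of-unity orbit in Lemma \ref{lem:cycle} follows an idea of Goujaud, Taylor, and Dieuleveut \cite{gtd}.

\section{Examples}\label{sec:4}
Below, $\asymp$ denotes equality up to factors that are independent of $a$ and $\beta$.

\subsection{Lipschitz gradients}
Let $\omega(t)=Lt$ and $aL<1/2$. Then $\ell(a)=0$, and the limiting bound on $V_n$ is $4a\sigma^2$ for all $\beta\in[0,1)$. Whenever $\rho(a)\le R$,
\[
W_\omega(a,\beta)\asymp\sigma\sqrt{aL}+\frac{aL\sigma}{\sqrt{1-\beta}}.
\]
For $\sigma>0$, momentum therefore leaves the order of the error unchanged exactly when $1-\beta\gtrsim aL$. With the other data fixed, taking $a\asymp\epsilon^2$ and $1-\beta\gtrsim\epsilon^2$ in \eqref{N0} gives error $\epsilon$ after $\mathcal O(\epsilon^{-4}+(1-\beta)^{-3}\epsilon^{-2})$ iterations. The $\epsilon^{-4}$ term does not involve $\beta$.

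\subsection{H\"older gradients}
Let $\omega(t)=Lt^\nu$ with $\nu\in(0,1)$, so that $\ell(a)=(2aL)^{1/(1-\nu)}$. Let $\sigma>0$, $1-\beta=a^q$, and $a\to0$. Comparing the three lengths in \eqref{rho} gives the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}\hline
Range of $q$ & Order of $W_\omega(a,\beta)$\\\hline
$0\le q\le\frac{2\nu}{1+\nu}$ & $a^{\nu/(1+\nu)}$\\
$\frac{2\nu}{1+\nu}\le q\le\frac{2\nu}{1-\nu}$ and $q<2$ & $a^{\nu(1-q/2)}$\\
$\frac{2\nu}{1-\nu}\le q<\frac1{1-\nu}$ (only for $\nu<\frac12$) & $a^{\nu/(1-\nu)-\nu q}$\\
$q\ge\min\{2,\frac1{1-\nu}\}$ & bounded away from zero\\\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:5}
We determined the worst-case long-run stationarity error of Algorithm \ref{algo} in terms of the learning rate, the momentum parameter, the noise level, and the modulus of continuity of the gradient. This gave an exact criterion for appropriate constant learning rates. The results concern averages over the iterations or, equivalently, a uniformly sampled iterate. We do not claim optimality of the factor $\sqrt\kappa$, the iteration count \eqref{N0}, or the rate in Theorem \ref{thm:dim}, and we have not tried to optimize the absolute constants.

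\section{Proofs of Theorems \ref{thm:up}--\ref{thm:dim} and Proposition \ref{prop:iff}}\label{sec:6}

\subsection{Upper bounds}
Let $\cF_n$ be the history up to and including $\xi_n$. Put $A_n:=(1-\gamma^{n+1})\mathsf H_n/\alpha_n$ for $n\ge0$ and $A_{-1}:=I/a$. On the indices under consideration, we use only that $A_n$ is $\cF_n$-measurable and that
\begin{equation}\label{P}
I/a\preceq A_{n-1}\preceq A_n,\qquad \E[\|A_n\|]\le\kappa/a,\qquad \E[\operatorname{tr}A_n]\le Q.
\end{equation}
The initial values may be random, provided that they are $\cF_{-1}$-measurable and $\E[\|m_{-1}\|^2]\le\tilde M^2$. Write $\ell:=\ell(a)$ and
\begin{gather*}
g_n:=\mathsf G(x_n,\xi_n),\qquad e_n:=g_n-\nabla f(x_n),\qquad \delta_n:=x_n-x_{n+1},\\
\cE_n:=\ip{m_n}{\delta_n},\qquad q_n:=\|A_n-A_{n-1}\|.
\end{gather*}
Since $q_n\le\operatorname{tr}(A_n-A_{n-1})$, we have $\sum_n\E[q_n]\le Q$. Also, $Q\ge1/a$ and $\|\nabla f\|\le M$ on $X$. Convexity of $\|\cdot\|^2$ and induction give $\E[\|m_n\|^2]\le\tilde M^2$. We may assume $\ell<\infty$, since otherwise there is nothing to prove.

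The optimality condition for the projection is
\begin{equation}\label{VI}
\ip{m_n-A_n\delta_n}{x_{n+1}-y}\le0\qquad(y\in X).
\end{equation}
Taking $y=x_n$ gives
\begin{equation}\label{En}
\cE_n\ge\|\delta_n\|_{A_n}^2\ge\|\delta_n\|^2/a.
\end{equation}
Condition \eqref{VI} also gives $\ip{m_n}{x_n-y}\le\cE_n+\frac12\|x_n-y\|_{A_n}^2-\frac12\|x_{n+1}-y\|_{A_n}^2$. Hence, for $0\le s<t$ and $y\in X$,
\begin{equation}\label{regret}
\sum_{n=s}^{t-1}\ip{m_n}{x_n-y}\le\sum_{n=s}^{t-1}\Big(\cE_n+\frac{R^2q_n}2\Big)+\frac{\|x_s-y\|^2_{A_{s-1}}}2-\frac{\|x_t-y\|^2}{2a}.
\end{equation}
Finally, \eqref{mod} implies
\begin{equation}\label{taylor}
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\|y-x\|\,\omega(\|y-x\|)\qquad(x,y\in X).
\end{equation}

\begin{lem}\label{lem:energy}
For all $T\ge1$, $\ \sum_{n<T}\E[\cE_n]\le T(4a\theta\sigma^2+\ell^2/a)+4\Gamma/\theta$.
\end{lem}

\begin{proof}
For $n\ge1$, apply \eqref{VI} at step $n-1$ with $y=x_{n+1}$. By \eqref{P} and \eqref{En},
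\[
\ip{m_{n-1}}{\delta_n}\le\ip{A_{n-1}\delta_{n-1}}{\delta_n}\le(\cE_{n-1}+\cE_n)/2.
\]
For $n=0$, we have $\ip{m_{-1}}{\delta_0}\le R\|m_{-1}\|$. Summing the identity $\cE_n=\beta\ip{m_{n-1}}{\delta_n}+\theta\ip{g_n}{\delta_n}$ therefore yields
\begin{equation}\label{e1}
\sum_{n<T}\cE_n\le\frac{R\|m_{-1}\|}\theta+\sum_{n<T}\ip{\nabla f(x_n)+e_n}{\delta_n}.
\end{equation}
Considering $t\le\ell$ and $t>\ell$ separately shows that $t\omega(t)\le(t^2+\ell^2)/(2a)$. So \eqref{taylor} and \eqref{En} give
\begin{equation}\label{e2}
\ip{\nabla f(x_n)}{\delta_n}\le f(x_n)-f(x_{n+1})+\frac{\cE_n}2+\frac{\ell^2}{2a}.
\end{equation}

To treat the noise, let $x_n-\bar\delta_n$ be the projected step from $x_n$ that uses $\bar m_n:=m_n-\theta e_n$ and $A_{n-1}$ in place of $m_n$ and $A_n$. Then $\bar\delta_n$ is $\cF_{n-1}$-measurable. As in \eqref{En}, $\|\bar\delta_n\|\le a\|\bar m_n\|$, so $\E[\|\bar\delta_n\|^2]\le a^2\tilde M^2$. Put $\Delta:=\delta_n-\bar\delta_n$. Test the optimality condition of each step at the endpoint of the other, and add. This gives
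\[
\|\Delta\|_{A_{n-1}}^2+\ip{(A_n-A_{n-1})(\Delta+\bar\delta_n)}{\Delta}\le\theta\ip{e_n}{\Delta}.
\]
Completing the square shows that the second term is at least $-q_n\|\bar\delta_n\|^2/4$. It follows that $\|\Delta\|\le a\theta\|e_n\|+\frac12\sqrt{aq_n}\,\|\bar\delta_n\|$. Conditioning on $\cF_{n-1}$ gives $\E[\ip{e_n}{\bar\delta_n}]=0$ and $\E[\|e_n\|^2\|\bar\delta_n\|^2]\le\sigma^2a^2\tilde M^2$. By the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{e3}
\E[\ip{e_n}{\delta_n}]\le a\theta\sigma^2+\frac{\sigma a\tilde M}2\sqrt{a\E[q_n]}\le2a\theta\sigma^2+\frac{a^2\tilde M^2\E[q_n]}{16\theta}.
\end{equation}
Insert \eqref{e2} and \eqref{e3} into \eqref{e1}, use $f(x_0)-f(x_T)\le MR$, and move $\frac12\sum_n\E[\cE_n]$ to the left-hand side.
\end{proof}

We now split the momentum as $m_n=\nabla f(x_n)+b_n+z_n$, where $z_n:=\sum_{k=0}^n\theta\beta^{n-k}e_k$ and
\begin{equation}\label{bias}
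b_n:=\beta^{n+1}(m_{-1}-\nabla f(x_0))+\sum_{j=0}^\infty\theta\beta^j\big(\nabla f(x_{\max\{n-j,0\}})-\nabla f(x_n)\big).
\end{equation}

\begin{lem}\label{lem:window}
Let $0\le s<t$, and let $y$ be an $\cF_{s-1}$-measurable point of $X$. Then
\begin{multline*}
\frac{\E[\|x_t-y\|^2]}{4a}+\sum_{n=s}^{t-1}\E[\ip{\nabla f(x_n)+b_n}{x_n-y}]\\
\le\E[\|x_s-y\|_{A_{s-1}}^2]+\frac{2a\sigma^2}\theta+\sum_{n=s}^{t-1}J_n,
\end{multline*}
where $J_n:=\frac3{2\theta}\E[\cE_n]+\frac{R^2}2\E[q_n]+\frac{a\sigma^2}2$.
\end{lem}

\begin{proof}
Put $u_n:=(\beta/\theta)z_{n-1}$, with $u_0:=0$. Then $z_n=e_n+u_n-u_{n+1}$. The martingale differences $e_k$ are orthogonal, so $\E[\|z_n\|^2]\le\theta\sigma^2$ and $\E[\|u_n\|^2]\le\sigma^2/\theta$. Summation by parts gives
\begin{align*}
-\sum_{n=s}^{t-1}\ip{z_n}{x_n-y}={}&-\sum_{n=s}^{t-1}\ip{e_n}{x_n-y}+\sum_{n=s}^{t-1}\ip{u_{n+1}}{\delta_n}\\
&+\ip{u_t}{x_t-y}-\ip{u_s}{x_s-y}.
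\end{align*}
The first sum on the right has mean zero. By \eqref{En}, $\ip{u_{n+1}}{\delta_n}\le a\theta\|u_{n+1}\|^2/2+\cE_n/(2\theta)$. For $k=s,t$, we have $|\ip{u_k}{x_k-y}|\le a\|u_k\|^2+\|x_k-y\|^2/(4a)$. Add these estimates to \eqref{regret} and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
(i) Since $g_n=m_n+(\beta/\theta)(m_n-m_{n-1})$, summation by parts gives
\begin{align*}
\sum_{n<N}\ip{g_n}{x_n-x}={}&\sum_{n<N}\ip{m_n}{x_n-x}\\
&+\frac\beta\theta\Big(\sum_{n<N}\cE_n+\ip{m_{N-1}}{x_N-x}-\ip{m_{-1}}{x_0-x}\Big).
\end{align*}
By \eqref{regret}, $\sum_{n<N}V_n(x)\le\theta^{-1}\sum_{n<N}\E[\cE_n]+R^2Q+2\tilde MR/\theta$. Lemma \ref{lem:energy} now proves (i).

(ii) Put $\varepsilon:=\omega(r)$ and $K:=\lfloor r/(a\varepsilon)\rfloor$. The condition $r\ge\rho(a)$ gives
\[
a\sigma^2\le r\varepsilon,\quad a^2\sigma^2\le\theta r^2,\quad \ell\le\theta r,\quad \ell^2/a=2\ell\omega(\ell)\le2\theta r\varepsilon,\quad 2a\varepsilon\le r.
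\]
In particular, $K\ge r/(2a\varepsilon)\ge1$. By \eqref{N0} and $Q\ge1/a$, we have $K\le N$. We shall average Lemma \ref{lem:window} over windows of length at most $K$ that start at $s=0,\ldots,N-1$. Only steps $n<2N$ occur.

{\em Step 1: averaged errors.} Lemma \ref{lem:energy}, \eqref{En}, and $\Gamma/N\le\theta^3r\varepsilon$ yield
\begin{equation}\label{avg}
\frac1N\sum_{n<2N}\E[\cE_n]\le20\theta r\varepsilon,\qquad
\frac1N\sum_{n<2N}\E[\|\delta_n\|^2]\le16\theta^2r^2.
\end{equation}
Consider the norm $(\frac1N\sum_{n<2N}\E[\|Y_n\|^2])^{1/2}$ of a random sequence $(Y_n)$. By \eqref{avg} and the triangle inequality, the sequence $x_{\max\{n-j,0\}}-x_n$ has norm at most $4j\theta r$. By \eqref{bias}, \eqref{conc}, and \eqref{N0}, the sequence $b_n$ thus has norm at most
\[
\frac{2\tilde M}{\sqrt{\theta N}}+\varepsilon\sum_{j\ge0}\theta\beta^j(\sqrt2+4j\theta)\le8\varepsilon.
\]
Write $\operatorname{Av}[Y_s]:=\frac1N\sum_{s<N}\E[Y_s]$. Using also $R^2Q/N\le r\varepsilon$, we obtain
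\begin{equation}\label{bJ}
\operatorname{Av}[\|b_{s+i}\|^2]\le64\varepsilon^2,\qquad \operatorname{Av}[J_{s+i}]\le31r\varepsilon\qquad(0\le i<K).
\end{equation}

{\em Step 2: displacement within a window.} Define $d_i\ge0$ and $U_i$ by
\[
r^2d_i^2=\operatorname{Av}[\|x_{s+i}-x_s\|^2],\qquad U_i:=\operatorname{Av}[\ip{\nabla f(x_{s+i})+b_{s+i}}{x_{s+i}-x_s}].
\]
Telescoping in $s$ gives $\operatorname{Av}[f(x_{s+i})-f(x_s)]\ge-iMR/N\ge-r\varepsilon$ for $i<K$. Hence, by \eqref{taylor}, \eqref{conc}, and \eqref{bJ},
\begin{equation}\label{U}
U_i\ge-r\varepsilon(1+9d_i+d_i^2)\qquad(0\le i<K).
\end{equation}
Average Lemma \ref{lem:window} with $y=x_s$ and $t=s+j$, where $1\le j\le K$. This gives
\[
\frac{r^2d_j^2}{4a}\le\frac{2r^2}a+r\varepsilon\sum_{i<j}(32+9d_i+d_i^2).
\]
Since $a\varepsilon/r\le1/K$ and $9d_i\le21+d_i^2$, we get $27+d_j^2\le35+\frac8K\sum_{i<j}(27+d_i^2)$. The discrete Gronwall inequality gives $d_j^2\le35e^8$ for all $j\le K$. By \eqref{U} and \eqref{conc},
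\begin{equation}\label{UC}
U_i\ge-Cr\varepsilon,\qquad \operatorname{Av}[\omega(\|x_{s+i}-x_s\|)]\le C\varepsilon\qquad(0\le i<K).
\end{equation}

{\em Step 3: stationarity.} Let $p_s$ be a maximizer in the definition of $\chi_r(x_s)$, chosen as a measurable function of $x_s$. Put $\tau:=\kappa^{-1/2}\le1$ and $y_s:=x_s+\tau(p_s-x_s)\in X$. Then $\E[\|x_s-y_s\|_{A_{s-1}}^2]\le r^2/a$ by \eqref{P}. Moreover,
\begin{align*}
\ip{\nabla f(x_n)+b_n}{x_n-y_s}\ge{}&\ip{\nabla f(x_n)+b_n}{x_n-x_s}+\tau r\chi_r(x_s)\\
&-\tau r\big(\omega(\|x_n-x_s\|)+\|b_n\|\big).
\end{align*}
Average Lemma \ref{lem:window} with $y=y_s$ and $t=s+K$. By \eqref{bJ} and \eqref{UC},
\[
K\tau r\operatorname{Av}[\chi_r(x_s)]\le3r^2/a+CKr\varepsilon.
\]
As $r/a\le2K\varepsilon$, this proves $\operatorname{Av}[\chi_r(x_s)]\le C\sqrt\kappa\,\varepsilon$. The last assertion follows from $\chi_R\le\chi_r$ by taking $r=\rho(a)$, or by letting $r\downarrow0$ if $\rho(a)=0$.
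\end{proof}

We shall use the following fact twice. If $2a\omega(R)<R$, then $2a\omega(t)<t$ for all $t\ge R$. So $\ell(a)\le R$, and $\ell(a)=2a\omega(\ell(a))\le2a\omega(R)$. Consequently,
\begin{equation}\label{small}
\ell(a)/a=2\omega(\ell(a))\to0\qquad(a\to0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Regard the steps $N\le n<3N$ as a run started from $(x_N,m_{N-1})$. Since $\alpha_n$ is nonincreasing, \eqref{P} holds for this run with $a=\alpha\tilde B^2N^{-\eta}/(1-\gamma)$, $\kappa=\mathcal O(1)$, and $Q=\mathcal O(N^\eta)$. Hence, $\Gamma=\mathcal O(1)$.

Take $r:=\Lambda r_N$ with a constant $\Lambda\ge1$. For large $N$, we have $r\le R$ and $r\omega(r)\ge\Lambda\max\{N^{-\eta},N^{\eta-1}\}$. Since $r\omega(R)/R\le\omega(r)\le\omega(R)$, it follows that
\[
r\ge\Lambda N^{-\eta}/\omega(R),\qquad \omega(r)^2\ge\Lambda N^{\eta-1}\omega(R)/R.
\]
Together with \eqref{small}, these inequalities give $r\ge\rho(a)$ and \eqref{N0} once $\Lambda$ is large enough. The proof of Theorem \ref{thm:up}(ii) then bounds the average by $C\sqrt\kappa\,\omega(r)\le C\sqrt\kappa\,\Lambda\omega(r_N)$.
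\end{proof}

\subsection{Lower bounds}
In the setting of Theorem \ref{thm:low}, the iteration is
\[
m_n=\beta m_{n-1}+\theta g_n,\qquad x_{n+1}=P_{X,I}(x_n-am_n).
\]
Put $S:=\lfloor1/\theta\rfloor$, so that $1/2\le\theta S\le1$.

We call a length $r$ {\em attained} if some instance satisfies $\liminf_N\frac1N\sum_{n<N}\E[\chi_R(x_n)]\ge c\,\omega(r)$, with $c$ absolute. The length $0$ is trivially attained.

We call an instance an {\em $r$-oscillator} if its feasible set has diameter at most $R/2$, its gradient has modulus $\omega/2$, and the scaled first coordinates $y_n:=x_{n,1}/r$ satisfy the following conditions:
\begin{enumerate}
\item[(O1)] $|y_{n+1}-y_n|\le33\theta$ for all $n$, on every sample path;
\item[(O2)] any $19S$ consecutive indices contain an $n$ with $y_n\le1/2$, on every sample path;
\item[(O3)] $\liminf_N\frac1N\sum_{n<N}\mathbb P(y_n\ge2)\ge1/400$.
\end{enumerate}

\begin{lem}\label{lem:stick}
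If $\beta\ge1/2$ and an $r$-oscillator exists, then $r$ is attained by an instance with one more coordinate.
\end{lem}

\begin{proof}
Let $(X_0,f_0)$ be the oscillator. Fix a smooth function $\psi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\lambda:=4^{-20}/66$. On $X_0\times[0,R/2]$, define
\[
f(x,t):=f_0(x)+\varepsilon\big(r\psi(x_1/r)\sin(t/r)-\lambda t\big).
\]
Between two points at distance $s$, the gradient of the added term changes by at most $C\varepsilon\min\{1,s/r\}$. By \eqref{conc}, condition \eqref{mod} holds with $\varepsilon:=c\,\omega(r)$ for a small absolute $c$. Add the exact gradient of this term to the oracle, which leaves the variance unchanged. Start the new coordinate at $t_0=0$ with momentum $\varepsilon(1-\lambda)$.

We claim that $t_n=0$ for all $n$. Suppose that $t_0=\cdots=t_n=0$. The added term has zero $x$-gradient at $t=0$, so the old coordinates have followed the oscillator. The new momentum coordinate at step $n$ is $\varepsilon(\Psi_n-\lambda)$, where
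\[
\Psi_n:=\beta^{n+1}+\sum_{k=0}^n\theta\beta^{n-k}\psi(y_k).
\]
Since $\theta\le1/2$, we have $\beta^S\ge1/4$. If $n<20S$, then $\Psi_n\ge4^{-20}$. Otherwise, (O2) gives $k\in(n-19S,n]$ with $y_k\le1/2$. By (O1), $\psi(y_{k-i})=1$ for all integers $0\le i\le1/(66\theta)$. There are at least $1/(66\theta)$ such indices $k-i$, and all of them lie in $(n-20S,n]$. In both cases, $\Psi_n\ge\lambda$. The new momentum coordinate is thus nonnegative, and the projection gives $t_{n+1}=0$.

Whenever $y_n\ge2$, we have $\partial_tf(x_n,0)=-\varepsilon\lambda$. The feasible point $(x_n,R/2)$ then shows that $\chi_R(x_n,0)\ge\varepsilon\lambda/2$. Condition (O3) completes the proof.
\end{proof}

The next two lemmas construct oscillators. The first is driven by noise, and the second by the variation of the gradient at small scales.

\begin{lem}\label{lem:kick}
If $0<r\le\min\{\rho_2/6,R/4\}$, then there is a one-dimensional $r$-oscillator with $V_n(0)\ge\theta r^2/(200a)$ for all $n\ge19S$.
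\end{lem}

\begin{proof}
Let $X:=[0,2r]$, $f(x):=\theta rx/a$, and $x_0=m_{-1}=0$. Let $\xi\in\{0,1\}$ with $\mathbb P(\xi=1)=\theta/32$, and put
\[
\mathsf G(x,\xi):=\frac ra\big(\theta+\zeta(x/r)(\theta-32\xi)\big),\qquad \zeta(y):=\max\{1-2y/\theta,0\}.
\]
This oracle is unbiased, and its variance is at most $32\theta r^2/a^2\le\sigma^2$. It is continuous in $x$, so it is the derivative of a continuously differentiable $F(\cdot,\xi)$. With $v_n:=-am_n/(\theta r)$ and $\zeta_n:=\zeta(y_n)$, the iteration becomes
\[
v_n=\beta v_{n-1}-\theta(1+\zeta_n)+32\zeta_n\xi_n,\qquad y_{n+1}=P_{[0,2]}(y_n+\theta v_n).
\]
Induction gives $v_n\ge-2$. If $\zeta_n>0$ and $n\ge1$, then $\theta v_{n-1}\le y_n<\theta/2$, and so $v_n\le33$. If $\zeta_n=0$, then $v_n\le\beta v_{n-1}$. As $v_0\le32$, we obtain $|v_n|\le33$ for all $n$. This proves (O1).

Suppose that $\zeta_n\xi_n=0$ for the $18S$ steps $t\le n<t+18S$. During these steps, $v_n+1\le\beta(v_{n-1}+1)$. After the first $10S$ of them, $v_n\le-1+34e^{-5}\le-1/2$. Since $8S\theta/2\ge2$, the remaining $8S$ steps force $y_{t+18S}=0$. On the other hand, $\zeta_n\xi_n\ne0$ implies $y_n<1/2$. This proves (O2).

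Let $n\ge19S$. Consider the event that exactly one of $\xi_{n-19S},\ldots,\xi_{n-1}$ equals $1$ and that its index is $s=n-j$ with $S/2\le j\le S$. Its probability is at least
\[
\frac S2\cdot\frac\theta{32}\Big(1-\frac{19S\theta}{32}\Big)\ge\frac{13}{4096}>\frac1{400}.
\]
On this event, $y_s=0$ by the preceding paragraph. For $0\le i<S$, we have $\beta^i\ge1/e$, and therefore $v_{s+i}\ge32\beta^i-2\ge8$. Since $8\theta j\ge2$, it follows that $y_n=2$. This proves (O3) and gives $V_n(0)=(\theta r/a)\E[x_n]\ge\theta r^2/(200a)$.
\end{proof}

\begin{lem}\label{lem:cycle}
There is an absolute constant $c_0\in(0,1/128]$ such that, if $0<r\le\min\{\ell(c_0a)/\theta,R/32\}$, then there is a noiseless two-dimensional $r$-oscillator with
\[
V_n(0)\ge8\theta r^2/a,\qquad\chi_R(x_n)\ge\theta r/(2a)\qquad(n\ge0).
\]
\end{lem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $X$ be the disk of radius $R/4$ around $0$. Put
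\[
w:=e^{2\pi\mathrm i/(4S)},\qquad p_n:=4rw^n,\qquad\mu:=\frac{(1-w)(1-\beta\bar w)}{a\theta}.
\]
We have $\theta\le|1-w|\le\pi\theta$ and $\theta\le|1-\beta\bar w|\le(1+\pi)\theta$. Therefore,
\[
\frac\theta a\le|\mu|\le\frac{14\theta}a,\qquad\operatorname{Re}\mu=\frac{(1+\beta)|1-w|^2}{2a\theta}\ge\frac\theta{2a}.
\]
Fix a smooth function $\varphi$ that is supported in the unit disk and equals $1$ near $0$. Define
\[
f(x):=\sum_{n=0}^{4S-1}\ip{\mu p_n}{x-p_n}\,\varphi\Big(\frac{x-p_n}{\theta r}\Big).
\]
Distinct points $p_n$ are at least $4\theta r$ apart, so the summands have disjoint supports. Hence, $\nabla f(p_n)=\mu p_n$, $\|\nabla f\|\le C\theta r/a$, and $\|\nabla^2f\|\le C/a$. The condition $\theta r\le\ell(c_0a)$ gives $\theta r/a\le2c_0\omega(\theta r)$. By \eqref{conc},
\[
\|\nabla f(x)-\nabla f(y)\|\le\frac{C\theta r}a\min\Big\{1,\frac{\|x-y\|}{\theta r}\Big\}\le2Cc_0\,\omega(\|x-y\|).
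\]
Choose $c_0\le1/128$ with $2Cc_0\le1/2$.

Start from $x_0=p_0$ and $m_{-1}=(1-w)p_{-1}/a$. By the definition of $\mu$ and induction, $m_n=(1-w)p_n/a$ and $x_n=p_n$. Thus, $y_n=4\cos(2\pi n/(4S))$. This sequence has increments at most $4\pi\theta$ and period $4S$. In each period it takes the value $-4$, and it is at least $2$ for at least one sixth of the indices. So (O1)--(O3) hold.

Finally, $V_n(0)=16r^2\operatorname{Re}\mu\ge8\theta r^2/a$. The disk of radius $R/8$ around $p_n$ lies in $X$, so $\chi_R(p_n)\ge|\mu p_n|/8\ge\theta r/(2a)$.
\end{proof}

\begin{lem}\label{lem:huber}
A length $r>0$ is attained in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta<1/2$ and $r\le\min\{\rho_2/6,R/4\}$;
\item[(b)] $2\rho_2\le r\le\min\{\rho_1/10,R/12\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X:=[-R/2,R/2]$, $\varepsilon:=\omega(r)/2$, and $f'(x):=\varepsilon P_{[-1,1]}(x/r)$. Then \eqref{mod} follows from \eqref{conc}. Let $\mathsf G(x,\xi):=f'(x)+\sigma\xi$ with $\xi$ uniform on $\{\pm1\}$, and let $x_0=m_{-1}=0$. For $|x|\ge r$, we have $\chi_R(x)\ge\varepsilon/2$. It is therefore enough to show that $\pi_N:=\frac1N\sum_{n<N}\mathbb P(|x_n|\ge r)$ satisfies $\liminf_N\pi_N\ge c$.

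(a) Given the past, $x_n-am_n$ is a fixed number plus or minus $a\theta\sigma$, with equal probabilities. Moreover, $a\theta\sigma=\theta^{3/2}\rho_2\ge r$. Hence, $\mathbb P(|x_{n+1}|\ge r)\ge1/2$.

(b) Here $r\omega(r)\le a\sigma^2/10$ and $r\ge2a\sigma/\sqrt\theta$. It follows that $\varepsilon\le\sqrt\theta\sigma/40$ and $|\delta_n|\le a|m_n|\le2a\sigma\le r$. Write $m_n=z_n+(m_n-z_n)$ with $z_n=\sigma\sum_{k\le n}\theta\beta^{n-k}\xi_k$. Then $|m_n-z_n|\le\varepsilon$, $\E[z_n^2]\to\theta\sigma^2/(1+\beta)$, and $\E[z_n^4]\le3\theta^2\sigma^4$. By Minkowski's inequality,
\begin{equation}\label{mom}
\liminf_n\E[m_n^2]\ge\tfrac25\theta\sigma^2,\qquad\E[m_n^4]^{1/2}\le2\theta\sigma^2.
\end{equation}
Let $\phi$ be the odd function equal to $x$ on $[0,2r]$, to $4r-x$ on $[2r,4r]$, and to $0$ on $[4r,\infty)$. Let $\Phi$ be a primitive of $\phi$, and put
\[
Y_n:=\big(\phi(x_n)-\beta\phi(x_{n+1})\big)m_n+\frac\theta a\big(\Phi(x_{n+1})-\Phi(x_n)\big).
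\]
Since $m_n-\beta m_{n-1}=\theta g_n$ and $|\phi f'|\le r\omega(r)$, summation by parts gives
\begin{equation}\label{Y}
\frac1N\sum_{n<N}\E[Y_n]=\frac\theta N\sum_{n<N}\E[\phi(x_n)f'(x_n)]+o(1)\le\frac{a\theta\sigma^2}{10}+o(1).
\end{equation}
If $|x_n|>5r$, then $Y_n=0$. If $|x_n|\le5r$, then the projection is inactive, because $6r\le R/2$. In that case, $\delta_n=am_n$ and
\[
Y_n=\beta\big(\phi(x_n)-\phi(x_{n+1})\big)m_n+\frac\theta a\big(\Phi(x_{n+1})-\Phi(x_n)+\phi(x_n)\delta_n\big).
\]
This is at least $-am_n^2$, since $\phi$ is $1$-Lipschitz. For $|x_n|\le r$, it equals $(\beta+\theta/2)am_n^2$. In all cases,
\[
Y_n\ge\tfrac12am_n^2-\tfrac32am_n^2\,\mathbf 1_{\{|x_n|\ge r\}}.
\]
Now \eqref{mom}, \eqref{Y}, and the Cauchy--Schwarz inequality give $\frac15-3\sqrt{\pi_N}\le\frac1{10}+o(1)$. Hence, $\liminf_N\pi_N\ge1/900$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $c_0$ from Lemma \ref{lem:cycle}, and put
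\[
r_1:=\min\Big\{\frac{\rho_1}{10},\frac R{12}\Big\},\quad
r_2:=\min\Big\{\frac{\rho_2}6,\frac R4\Big\},\quad
r_3:=\min\Big\{\frac{\ell(c_0a)}\theta,\frac R{32}\Big\}.
\]
If $r_2=r_3=0$, then (i) holds with $f=0$. Otherwise, Lemma \ref{lem:kick} or \ref{lem:cycle} gives an instance with $\liminf_nV_n(0)\ge c\theta\max\{r_2,r_3\}^2/a$. Since $\theta\rho_2^2/a=a\sigma^2$, this proves (i).

For (ii), we first show that $r_2$ and $r_3$ are attained. If $\beta\ge1/2$, this follows from Lemmas \ref{lem:stick}--\ref{lem:cycle}. Let $\beta<1/2$. Then $r_2$ is attained by Lemma \ref{lem:huber}(a). The hypothesis $a\omega(R)\le R$ and the argument preceding \eqref{small} give $\ell(c_0a)\le2c_0R$. Hence, $\theta r_3=\ell(c_0a)=2c_0a\,\omega(\theta r_3)$. If $r_3>0$, Lemma \ref{lem:cycle} yields $\chi_R(x_n)\ge c_0\omega(\theta r_3)\ge c_0\omega(r_3)/2$, so $r_3$ is attained.

If $r_1\ge2\rho_2$, then $r_1$ is attained by Lemma \ref{lem:huber}(b). Otherwise, $r_1\le12r_2$. The lengths $\rho_1$ and $\rho_2$ are nondecreasing in $a$, so in either case some attained length is at least $\min\{\rho(c_0a),R\}/144$. Assertion (ii) follows from \eqref{conc}.
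\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iff}]
Put $\theta_k:=1-\beta_k$. Suppose that $a_k/\theta_k$ is bounded. Then $\rho_1\to0$ and $\rho_2=\sigma\sqrt{a_k}\sqrt{a_k/\theta_k}\to0$, while $\rho_3\to0$ by \eqref{small}. Theorem \ref{thm:up}(ii) gives $W_\omega(a_k,\beta_k)\to0$.

Suppose instead that $a_k/\theta_k$ is unbounded. Pass to a subsequence along which $t_k:=\theta_k/(2c_0a_k)$ is summable. Then $\omega(t):=\sum_kt_k\min\{1,t/\theta_k\}$ is a modulus, and $\theta_k\le2c_0a_k\omega(\theta_k)$. Thus, $\ell(c_0a_k)\ge\theta_k$ and $\rho(c_0a_k)\ge1$. Theorem \ref{thm:low}(ii) gives $W_\omega(a_k,\beta_k)\ge c\,\omega(\min\{1,R\})$ for all large $k$ in the subsequence.
\end{proof}

\begin{thebibliography}{99}
\bibitem{amc} A. Alacaoglu, Y. Malitsky, and V. Cevher, Convergence of adaptive algorithms for weakly convex constrained optimization, arXiv:2006.06650, 2020.
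\bibitem{ammc} A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher, A new regret analysis for Adam-type algorithms, ICML, 2020.
\bibitem{cgt} A. R. Conn, N. I. M. Gould, and Ph. L. Toint, {\em Trust-Region Methods}, SIAM, 2000.
\bibitem{cmo} A. Cutkosky, H. Mehta, and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, arXiv:2302.03775, 2023.
\bibitem{dd} D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, {\em SIAM J. Optim.} 29, 2019.
\bibitem{fhl} I. Fatkhullin, F. H\"ubler, and G. Lan, Can SGD handle heavy-tailed noise?, arXiv:2508.04860, 2025.
\bibitem{gao} Y. Gao, A. Rodomanov, and S. U. Stich, Non-convex stochastic composite optimization with Polyak momentum, arXiv:2403.02967, 2024.
\bibitem{grw} S. Ghadimi, A. Ruszczy\'nski, and M. Wang, A single timescale stochastic approximation method for nested stochastic optimization, {\em SIAM J. Optim.} 30, 2020.
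\bibitem{gtd} B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.
\bibitem{iiduka} H. Iiduka, Appropriate learning rates of adaptive learning rate optimization algorithms for training deep neural networks, arXiv:2002.09647, 2020.
\bibitem{adam} D. P. Kingma and J. Ba, Adam: A method for stochastic optimization, ICLR, 2015.
\bibitem{mai} V. V. Mai and M. Johansson, Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization, arXiv:2002.05466, 2020.
\bibitem{qiu} J. Qiu, B. Ma, and A. Milzarek, Convergence of SGD with momentum in the nonconvex case: A time window-based analysis, arXiv:2405.16954, 2024.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar, On the convergence of Adam and beyond, ICLR, 2018.
\end{thebibliography}

\end{document}
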